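# Quadratic separation of almost orthogonal linked cones, with an application to prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B$ be cones of $\mathbb R^n$, not assumed convex, such that $A-B=\mathbb R^n$ and $\langle a,b\rangle\le\varepsilon\|a\|\|b\|$ on $A\times B$. We prove that the least dimension in which such cones can fail to be separated by a quadratic form is $\exp\big((\pi\lambda/2+o(1))/\varepsilon\big)$ as $\varepsilon\to0$, where $\lambda=\max_{t>0}t/\cosh t$. The proof rests on a linearization theorem, with the best leading constant, for homogeneous mappings having an approximate adjoint. We then consider an $r$-prox-regular set of a Hilbert space whose part in a ball of radius $R>r$ carries a homotopically nontrivial image of a $k$-dimensional polyhedron. This part lies within $C\sqrt{R^2-r^2}\,\log(k+2)$ of a round sphere. For large $k$, the order of this bound is optimal as long as the bound does not exceed $R$.

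**Keywords.** Nonconvex separation, quadratic functional, prox-regular set, linked sets, quasi-linear mapping.

## 1 Introduction

Adly, Nacry and Thibault [1] developed a Hahn-Banach theory for prox-regular sets in which linear forms are replaced by the functionals $\langle x^*,\cdot\rangle-\frac1{2r}\|\cdot\|^2$, and half-spaces by balls. One side of such a separation is always convex, so it cannot separate two linked sets. The basic example consists of the unit spheres of a subspace $E$ and of $E^\perp$. These are separated by the indefinite form $d_{E^\perp}^2-d_E^2$. We ask whether a separating quadratic form still exists for linked sets which are only almost orthogonal.

The answer depends on the dimension, and we locate the transition asymptotically. Let
$$\lambda:=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots$$
be the Laplace limit constant. Consider cones $A,B\subset\mathbb R^n$ with $A-B=\mathbb R^n$ and $\langle a,b\rangle\le\varepsilon\|a\|\|b\|$ on $A\times B$. In the worst case, the best margin with which a quadratic form of norm at most one separates them is
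$$\cos\Big(\min\Big\{\frac\pi2,\frac{\varepsilon\log n}{\lambda}\Big\}\Big)+O(\varepsilon^{1/3}).$$
Thus, for small $\varepsilon$, quadratic separation breaks down at $\varepsilon\log n\approx\pi\lambda/2$. Without the linking condition $A-B=\mathbb R^n$, it already breaks down at $n\approx1/\varepsilon$.

Section 2 fixes the notation. In Section 3, Theorem 3.1 shows that a homogeneous mapping on $\mathbb R^n$ with an adjoint up to an error $\varepsilon$ is within $(\frac1{2\lambda}+o(1))\varepsilon\log n$ of a linear one. The order $\log n$ is classical, and the optimal constant is the new point. Section 4 contains the separation result, Theorem 4.1, and the corresponding estimate of the distance from $A$ to a subspace, Theorem 4.2. Section 5 treats a prox-regular set inside a ball in which it carries a nontrivial homotopy class. Theorems 5.1 and 5.2 determine, up to absolute constants, how round the set must be in that ball and when one quadratic functional separates it there from its $r$-exterior.

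## 2 Notation and preliminaries

The letter $X$ denotes a real Hilbert space, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. We write $d_S$ for the distance function of a set $S$, $\operatorname{haus}$ for the Hausdorff distance, and $\Pi_E$ for the orthogonal projection onto a closed subspace $E$. The letters $C,c$ stand for positive absolute constants which may change from line to line. The constants implied by $O(\cdot)$ are absolute as well.

A mapping $F$ is *homogeneous* if $F(tx)=tF(x)$ for all real $t$, and we then put $\|F\|:=\sup_{\|x\|=1}\|Fx\|$. The definition of $\lambda$ gives
$$|uv|\,\big|\log|u/v|\big|\le\tfrac\lambda2(u^2+v^2)\quad\text{for all real }u,v\ne0.\tag{2.1}$$

We use the minimax theorem [5] in the following form. If $K$ is compact convex, $M$ is convex, and $g:K\times M\to\mathbb R$ is convex and lower semicontinuous in the first variable and affine in the second, then $\min_K\sup_Mg=\sup_M\min_Kg$.

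### 2.1 Prox-regular sets

A nonempty closed set $S\subset X$ is *$r$-prox-regular* if
$$\langle v,x'-x\rangle\le\frac{\|v\|}{2r}\|x'-x\|^2\tag{2.2}$$
for all $x,x'\in S$ and every proximal normal $v$ to $S$ at $x$. The nearest point mapping of such a set is a continuous retraction of $U_r(S):=\{d_S<r\}$ onto $S$ (see [15]). Its *$r$-exterior* is $\operatorname{Exte}_r(S):=\{d_S\ge r\}$.

### 2.2 Linked cones

A *cone* is a nonempty set stable under multiplication by nonnegative reals. For two cones we set $\delta(A,A'):=\operatorname{haus}(A\cap\mathbb B,A'\cap\mathbb B)$.

**Definition 2.1** *Two cones $A,B\subset X$ are linked if $A-B=X$. They form an $\varepsilon$-pair if, in addition,*
$$\langle a,b\rangle\le\varepsilon\|a\|\|b\|\quad\text{for all }a\in A,\ b\in B.$$
*For cones of $\mathbb R^n$, not both $\{0\}$, the margin $\operatorname{mar}(A,B)$ is the largest $\sigma\ge0$ for which some symmetric operator $Q$ with $\|Q\|\le1$ satisfies*
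$$\langle Qa,a\rangle\ge\sigma\|a\|^2\ \text{ on }A\quad\text{and}\quad\langle Qb,b\rangle\le-\sigma\|b\|^2\ \text{ on }B.$$

Linking says that no translation makes the cones disjoint, that is, they are not extremal in the sense of [13]. It follows from topological linking.

**Lemma 2.1** *Let $A,B$ be cones and let $f:Y\to A\setminus B$ be continuous and not null-homotopic in $X\setminus B$. Then $A-B=X$.*

**Proof.** Let $z\in X$. The homotopy $(1-t)f-tz$ must meet $B$, say at $b=(1-t)f(y)-tz$, and necessarily $t>0$. Hence $z=\frac{1-t}{t}f(y)-\frac1tb$. ■

**Remark 2.1** Let $A$ consist of the rays through the vertices of a regular simplex of $\mathbb R^n$ centered at $0$, and let $B=-A$. Then $\langle a,b\rangle\le\frac1n\|a\|\|b\|$, while the margin is zero since quadratic forms are even. So linking cannot be dropped from Theorem 4.1 below. ■

## 3 Linearization of mappings with an approximate adjoint

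In this section $E$ is a Euclidean space of dimension $n\ge2$. We consider a homogeneous mapping $F:E\to X$ with an *$\varepsilon$-adjoint*, by which we mean a homogeneous $G:X\to E$ such that
$$|\langle Fx,y\rangle-\langle x,Gy\rangle|\le\varepsilon\|x\|\|y\|\quad\text{for all }x\in E,\ y\in X.\tag{3.1}$$
Testing against unit vectors $y$ gives
$$\Big\|F\Big(\sum z_i\Big)-\sum Fz_i\Big\|\le2\varepsilon\sum\|z_i\|\tag{3.2}$$
for finite sums. In particular $\|F\|<\infty$.

Such quasi-linear mappings come from the three space problem, solved by Enflo, Lindenstrauss and Pisier [4] and by Kalton and Peck [11]. Their distance to linear mappings is known to be $O(\varepsilon\log n)$, and this order is attained. Kalton [10] used this bound to approximate quasi-isometries of a ball, matching the examples of Matoušková [12]. To our knowledge the leading constant was not known. We obtain it by moving $F$ towards a linear mapping along a path of averages and measuring the speed of this path.

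Let $\mathcal M$ be the set of finitely supported symmetric probability measures on the unit sphere of $E$. Fix $\mu\in\mathcal M$, and write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu;X)$. Let $x_1,x_2,\dots$ be independent with law $\mu$ and put $W_N:=N^{-1/2}(x_1+\dots+x_N)$. Then $\mathbb E\|W_N\|^2=1$ and $\mathbb E\|W_N\|^4\le3$. For any $\Phi:E\to X$ define
$$\Phi_N(x):=\sqrt N\,\big(\mathbb E[\Phi(W_N)\mid x_1=x]-\mathbb E\Phi(W_N)\big).$$
In particular $F_N(x)=\mathbb EF(x+x_2+\dots+x_N)$ is odd, and $F_1=F$.

Recall Hoeffding's orthogonal decomposition [8]: $\Phi(W_N)=\sum_{I\subset\{1,\dots,N\}}H_I$, where $H_I$ depends only on $(x_j)_{j\in I}$ and has mean zero in each of these variables. Since $H_{\{j\}}=N^{-1/2}\Phi_N(x_j)$, we have
$$\|\Phi_N\|_\mu^2\le\mathbb E\|\Phi(W_N)\|^2.\tag{3.3}$$
For $F$ this is nearly an equality.

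**Lemma 3.1** *For every $N$, one has $0\le\mathbb E\|F(W_N)\|^2-\|F_N\|_\mu^2\le32\varepsilon^2$.*

**Proof.** By symmetry $H_\emptyset=0$. Given $T\subset\{1,\dots,N\}$, write $W_N=W'+W''$, where $W'$ collects the terms indexed by $T$. By (3.2), $F(W_N)-F(W')-F(W'')$ has $L^2$-norm at most $4\varepsilon$. If $I$ meets both $T$ and its complement, the component of this difference indexed by $I$ is $H_I$. So the sum of $\mathbb E\|H_I\|^2$ over such $I$ is at most $16\varepsilon^2$. Each $I$ with $|I|\ge2$ is split in this way by at least half of the sets $T$. Averaging over $T$ gives the result. ■

The next lemma is the source of the constant $\lambda$.

**Lemma 3.2** *For integers $M\ge N\ge1$ and $\ell:=\log(M/N)$, one has*
$$\|F_M-F_N\|_\mu\le\varepsilon\Big(\frac{\ell}{2\lambda}+C\sqrt{1+\ell}\Big).$$

**Proof.** Fix an odd $\xi\in L^2(\mu;X)$ with $\|\xi\|_\mu=1$ and put $a_N:=\langle F_N,\xi\rangle_\mu$. It suffices to bound $|a_M-a_N|$.

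*Step 1: reduction to sequences.* Let $y_j:=\xi(x_j)$. For finitely supported real sequences $w,u$, set
$$\alpha_j(w):=\mathbb E\Big\langle F\Big(\sum_iw_ix_i\Big),y_j\Big\rangle,\qquad\beta_j(u):=\mathbb E\Big\langle x_j,G\Big(\sum_iu_iy_i\Big)\Big\rangle.$$
The joint law of the pairs $(x_j,y_j)$ is invariant under permutations and under changes of sign of individual pairs. Hence there are functions $\varphi_w,\psi_u$ such that $\alpha_j(w)=w_j\varphi_w(|w_j|)$ and $\beta_j(u)=u_j\psi_u(|u_j|)$. By (3.1) and the Cauchy-Schwarz inequality,
$$\Big|\sum_jw_ju_j\big(\varphi_w(|w_j|)-\psi_u(|u_j|)\big)\Big|\le\varepsilon\|w\|_2\|u\|_2.\tag{3.4}$$

If $w$ has exactly $K$ nonzero terms, all equal to $\pm1$, then $\varphi_w(1)=a_K$, and $\psi_w(1)=:b_K$ also depends only on $K$. Applying (3.4) to the indicators of two nested sets gives $|a_K-b_{K'}|\le\varepsilon\sqrt{K'/K}$ for $K\le K'$. Therefore
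$$|a_K-b_K|\le\varepsilon\quad\text{and}\quad|a_K-a_{K'}|\le2\varepsilon\sqrt{K'/K}.\tag{3.5}$$
Next, suppose $|w_j|=h>0$ on a set $I$ with $K$ elements. Applying (3.4) to $w$ and $\operatorname{sgn}(w)1_I$, in both orders, gives
$$\max\big\{|\varphi_w(h)-b_K|,\ |\psi_w(h)-a_K|\big\}\le\frac{\varepsilon\|w\|_2}{h\sqrt K}.\tag{3.6}$$

*Step 2: a test pair involving all scales.* Let $t>1$ be the point where $t/\cosh t=\lambda$. Put $p:=\lfloor\ell/(2t)\rfloor$ and $n_k:=\lceil Ne^{2kt}\rceil$ for $0\le k\le p$. Define $h_0,\dots,h_{p+1}>0$ by
$$n_kh_kh_{k+1}=1\quad(0\le k\le p),\qquad h_p=e^th_{p+1}.$$
Write $h_k/h_{k+1}=e^{t+\zeta_k}$. Then $\zeta_p=0$ and
$$|\zeta_k+\zeta_{k+1}|=|\log(n_{k+1}/n_k)-2t|\le e^{-2kt},$$
so $|\zeta_k|\le2e^{-2kt}$.

Take pairwise disjoint sets $I_k,I_k'$, each with $n_k$ elements, and define
$$(w_j,u_j):=(h_k,h_{k+1})\ \text{ on }I_k,\qquad(w_j,u_j):=(h_{k+1},-h_k)\ \text{ on }I_k',$$
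with zeros elsewhere. Then
$$\|w\|_2^2=\|u\|_2^2=\sum_{k=0}^p2\cosh(t+\zeta_k)\le2p\cosh t+C.$$
With $\chi:=\varphi_w+\psi_u$, the set $I_k\cup I_k'$ contributes $\chi(h_k)-\chi(h_{k+1})$ to the sum in (3.4). That sum telescopes, and
$$|\chi(h_0)-\chi(h_{p+1})|\le\varepsilon(2p\cosh t+C).$$

Both $n_0h_0^2$ and $n_ph_{p+1}^2$ are bounded below by a positive absolute constant. By (3.5) and (3.6), $\chi(h_0)$ and $\chi(h_{p+1})$ are thus within $C\varepsilon\sqrt{1+p}$ of $2a_N$ and $2a_{n_p}$ respectively. Moreover $1\le M/n_p\le e^{2t}$, so $|a_M-a_{n_p}|\le C\varepsilon$. Since $p\cosh t\le\ell/(2\lambda)$, the lemma follows. ■

Once $N$ is somewhat larger than $n$, the average $F_N$ is almost linear.

**Lemma 3.3** *Let $\gamma\in\,]0,1]$, $N\ge n\gamma^{-4}$ and $\Lambda:=\|F\|+4\varepsilon\gamma^{-2}$. There is a linear $L:E\to X$ with $\|L\|\le\Lambda$ and $\|F_N-L\|_\mu\le6\gamma\Lambda$.*

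**Proof.** On the ball of $E$ of radius $1/\gamma$, inequality (3.2) gives
$$\|Fz-Fz'\|\le\|F\|\|z-z'\|+4\varepsilon/\gamma.$$
So $F$ is $\Lambda$-Lipschitz on a maximal $\gamma$-separated subset $D\ni0$ of this ball. By Kirszbraun's theorem, $F|_D$ has a $\Lambda$-Lipschitz extension $\Phi:E\to\operatorname{span}F(D)$. We have $\|Fz-\Phi z\|\le2\gamma\Lambda$ in the ball, and $\|Fz-\Phi z\|\le2\Lambda\|z\|\le2\gamma\Lambda\|z\|^2$ outside it. Hence $\mathbb E\|(F-\Phi)(W_N)\|^2\le16\gamma^2\Lambda^2$.

Let $g$ be a standard Gaussian vector of $E$, let $\tau:=\gamma/\sqrt n$, and put $\Psi(z):=\mathbb E\Phi(z+\tau g)$. Then $\|\Psi z-\Phi z\|\le\gamma\Lambda$ for all $z$, so (3.3) yields $\|F_N-\Psi_N\|_\mu\le5\gamma\Lambda$. Also $\|D\Psi\|\le\Lambda$, and for unit $x$,
$$\|D^2\Psi(z)(x,x)\|=\tau^{-1}\big\|\mathbb E[\langle g,x\rangle D\Phi(z+\tau g)x]\big\|\le\Lambda/\tau.$$
Put $W':=N^{-1/2}(x_2+\dots+x_N)$ and $L:=\mathbb ED\Psi(W')$. By Taylor's formula, $\sqrt N\,\mathbb E\Psi(W'+x/\sqrt N)$ is the sum of a constant, of $Lx$, and of a remainder of norm at most $\Lambda/(2\tau\sqrt N)\le\gamma\Lambda$. Subtracting the mean gives $\|\Psi_N-L\|_\mu\le\gamma\Lambda$. ■

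**Theorem 3.1** *Let $\dim E=n\ge2$ and let $F:E\to X$ be homogeneous with an $\varepsilon$-adjoint. There is a linear $L:E\to X$ such that*
$$\|F-L\|\le\varepsilon\Big(\frac{\log n}{2\lambda}+C\sqrt{\log n}\Big).$$

The constant $1/(2\lambda)$ is optimal, see Remark 4.1.

**Proof.** The distance $d$ from $F$ to the linear mappings is attained, by weak compactness. Subtracting a linear mapping from $F$ and its adjoint from $G$ preserves (3.1), so we may assume $\|F\|=d$.

Take $\gamma:=1/(12\sqrt{1+\log n})$ and $N:=\lceil n\gamma^{-4}\rceil$, with $\Lambda$ as in Lemma 3.3. The minimax theorem gives
$$d^2=\min_{\|L\|\le\Lambda}\ \sup_{\mu\in\mathcal M}\|F-L\|_\mu^2=\sup_{\mu\in\mathcal M}\ \min_{\|L\|\le\Lambda}\|F-L\|_\mu^2.$$
By Lemmas 3.2 and 3.3,
$$d\le\varepsilon\Big(\frac{\log N}{2\lambda}+C\sqrt{1+\log N}\Big)+6\gamma d+\frac{24\varepsilon}\gamma.$$
We conclude using $\log N\le\log n+C\sqrt{\log n}$ and $(1-6\gamma)^{-1}\le1+12\gamma$. ■

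## 4 Linked cones and quadratic separation

A $0$-pair consists of a subspace and its orthogonal complement. This is the conical form of the equality case in the Gehring link problem on the sphere, for which we refer to Ge [6]. Gowers and Wyczesany [7] showed that topological subspheres of large dimension can be far from all great spheres. Here we determine how large the dimension must be for an $\varepsilon$-pair to lose its quadratic structure.

The first step replaces the pair by an approximate orthogonal projection, with no first-order loss in $\varepsilon$.

**Lemma 4.1** *Let $(A,B)$ be an $\varepsilon$-pair of $X$ with $\varepsilon\le1/8$. There is a homogeneous $P:X\to X$ such that:*

*(a) $P$ is an $\varepsilon(1+C\varepsilon)$-adjoint of itself;*

*(b) $\|P\|\le2$, $|\langle Pz,z-Pz\rangle|\le C\varepsilon\|z\|^2$ and $d_A(Pz)\le C\varepsilon\|z\|$ for all $z$;*

*(c) $\|Pa-a\|\le C\varepsilon\|a\|$ on $A$, and $\|Pb\|\le C\varepsilon\|b\|$ on $B$.*

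**Proof.** For a unit vector $a\in A$, write $-a=a'-b'$ with $a'\in A$ and $b'\in B$. Then
$$\|b'\|^2=\langle b',a+a'\rangle\le\varepsilon\|b'\|(2+\|b'\|),$$
so $\|b'\|\le2\varepsilon/(1-\varepsilon)$. For unit $b\in B$ we get $-\langle a,b\rangle\le\varepsilon(1+\|b'\|)+\|b'\|\le4\varepsilon$. Thus
$$|\langle a,b\rangle|\le4\varepsilon\|a\|\|b\|\quad\text{and}\quad\|a\|+\|b\|\le2\|a-b\|\quad\text{on }A\times B.\tag{4.1}$$
Decomposing a vector $v$ in $A-B$, we deduce that
$$|\langle v,x\rangle|\le\eta\|x\|\ \text{ for all }x\in A\cup B\quad\Longrightarrow\quad\|v\|\le2\eta.\tag{4.2}$$

Choose positively homogeneous mappings $a(\cdot)$ into $A$ and $b(\cdot)$ into $B$ with $z=a(z)-b(z)$, and set
$$Pz:=\tfrac12\big(a(z)-a(-z)\big),\qquad P'z:=z-Pz=\tfrac12\big(b(-z)-b(z)\big),$$
$$e(z):=\tfrac12\big(a(z)+a(-z)\big)=\tfrac12\big(b(z)+b(-z)\big).$$
The two expressions of $e(z)$, together with (4.1) and (4.2), give $\|e(z)\|\le C\varepsilon\|z\|$. The same argument applied to $a-Pa=P'a$ and to $Pb=b-P'b$ gives (c).

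Since $a(\pm z)=e(z)\pm Pz$ and $b(\mp y)=e(y)\pm P'y$, we have
$$\langle Pz,P'y\rangle=\tfrac12\langle a(z),b(-y)\rangle+\tfrac12\langle a(-z),b(y)\rangle-\langle e(z),e(y)\rangle.$$
Applying this to $y$ and to $-y$, we obtain for unit $y,z$
$$|\langle Pz,P'y\rangle|\le\varepsilon\|Pz\|\|P'y\|+C\varepsilon^2.$$
Assertion (b) follows, and so does $\|Pz\|^2+\|P'z\|^2\le1+C\varepsilon$. Finally,
$$\langle Pz,y\rangle-\langle z,Py\rangle=\langle Pz,P'y\rangle-\langle P'z,Py\rangle,$$
and the Cauchy-Schwarz inequality in $\mathbb R^2$ gives (a). ■

We now construct extremal pairs. The mapping $T_+$ below is an exponential form of the Kalton-Peck map [11], and slow rotations of this kind appear in [10, 12]. A single such mapping yields only half of the required constant. We therefore twist in opposite directions along two bases which satisfy an uncertainty principle, in the sense of [3].

**Proposition 4.1** *There is an absolute $n_0$ such that, for $n\ge n_0$ and $\varepsilon\in\,]0,1[$, some $\varepsilon$-pair of $\mathbb R^n$ satisfies $\operatorname{mar}(A,B)\le\cos2\theta$, where*
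$$\theta:=\min\Big\{\frac\pi4,\ \frac{\varepsilon}{2\lambda}(\log n-C\log\log n)\Big\}.$$

**Proof.** We may assume $n=2m$, since $(A\times\mathbb R,B\times\{0\})$ then settles the odd case.

There are orthonormal bases $(e_j),(f_j)$ of $\mathbb R^m$ such that, for every $k$, all $k\times k$ submatrices of $(\langle e_i,f_j\rangle)$ have norm at most $C\sqrt{k\log m/m}$. Indeed, for a uniformly random orthogonal $U$ and fixed unit $u,v$, the event $|\langle u,Uv\rangle|>t$ has probability at most $2e^{-mt^2/2}$. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on a $\frac14$-net with $9^k$ points. A union bound over the at most $(9m)^{2k}$ pairs, and then over $k$, proves the claim.

Put $s:=m/\log^5m$, $\kappa(t):=\max\{0,\log(\sqrt s\,|t|)\}$ and $\omega:=2\theta/\log s$. For unit $x\in\mathbb R^m$ define, in $\mathbb C^m=\mathbb R^n$,
$$T_+x:=\sum_je^{i\omega\kappa(\langle x,e_j\rangle)}\langle x,e_j\rangle e_j,\qquad T_-x:=\sum_je^{-i\omega\kappa(\langle x,f_j\rangle)}\langle x,f_j\rangle f_j.$$
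Set $Tx:=T_+x+T_-x-x$ and extend $T$ homogeneously. Let $A:=T(\mathbb R^m)$ and $B:=iA$.

*Almost orthogonality.* Fix unit $x,y$. Let $\Pi$ be the projection onto the span of those $e_j$ for which $\kappa(\langle x,e_j\rangle)$ or $\kappa(\langle y,e_j\rangle)$ is nonzero. Define $\Pi'$ likewise with the $f_j$. Both have rank at most $2s$, so
$$\|\Pi\Pi'\|\le\rho:=C/\log^2m\quad\text{and}\quad\|\Pi+\Pi'\|\le1+\rho.$$
The vectors $T_+x-x$ and $T_-x-x$ have norm at most $\theta$ and lie in the complexified ranges of $\Pi$ and $\Pi'$ respectively. The same holds for $y$. For the Hermitian product it follows that
$$\big|(Tx|Ty)-(T_+x|T_+y)-(T_-x|T_-y)+\langle x,y\rangle\big|\le2\rho\theta^2.$$
In particular $\|Tx\|^2\ge1-2\rho$. By (2.1),
$$|\operatorname{Im}(T_+x|T_+y)|\le\tfrac{\omega\lambda}2\big(\|\Pi x\|^2+\|\Pi y\|^2\big),$$
and similarly for $T_-$ with $\Pi'$. Since $\theta^2\le\omega\log m$, we conclude that
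$$|\operatorname{Im}(Tx|Ty)|\le\omega\lambda\Big(1+\frac C{\log m}\Big)\|Tx\|\|Ty\|\le\varepsilon\|Tx\|\|Ty\|,$$
provided the constant in the definition of $\theta$ is large enough. This means that $|\langle a,b\rangle|\le\varepsilon\|a\|\|b\|$ on $A\times B$.

*Linking.* The mapping $(x,y)\mapsto Tx-iTy$ of $\mathbb R^{2m}$ into itself is continuous, homogeneous and vanishes only at $0$. By Borsuk's theorem its degree is odd, so it is onto.

*Margin.* For large $m$ we have $|\langle e_i,f_j\rangle|\le s^{-1/2}$, whence $Te_j=e^{i\theta}e_j$ and $Tf_j=e^{-i\theta}f_j$. Let $q=\langle Q\cdot,\cdot\rangle$ realize the margin $\sigma$. The trace of $q$ on $ie^{-i\theta}\mathbb R^m$ does not depend on the orthonormal basis, so
$$2m\sigma\le\sum_j\big(q(e^{i\theta}e_j)-q(ie^{-i\theta}f_j)\big)=\sum_j\big(q(e^{i\theta}e_j)-q(ie^{-i\theta}e_j)\big).$$
For unit $u,v$ at angle $\frac\pi2-2\theta$, one has $q(u)-q(v)\le\|u-v\|\|u+v\|=2\cos2\theta$. Hence $\sigma\le\cos2\theta$. ■

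**Remark 4.1** Let $F$ be the homogeneous mapping given on unit vectors of $\mathbb R^m$ by
$$Fx:=\sum_j\kappa(\langle x,e_j\rangle)\langle x,e_j\rangle e_j-\sum_j\kappa(\langle x,f_j\rangle)\langle x,f_j\rangle f_j.$$
By (2.1), $F$ is a $\lambda(1+\rho)$-adjoint of itself, and $\langle Fe_j,e_j\rangle=-\langle Ff_j,f_j\rangle=\frac12\log s$. A linear $L$ has the same trace in both bases, so $\|F-L\|\ge\frac12\log s$. The constant $1/(2\lambda)$ of Theorem 3.1 is therefore optimal. ■

We come to the main result. Let $\operatorname{mar}(n,\varepsilon)$ be the infimum of the margins of all $\varepsilon$-pairs of $\mathbb R^n$.

**Theorem 4.1** *For all $n\ge2$ and $\varepsilon\in\,]0,1[$, one has*
$$\Big|\operatorname{mar}(n,\varepsilon)-\cos\Big(\min\Big\{\frac\pi2,\frac{\varepsilon\log n}\lambda\Big\}\Big)\Big|\le C\varepsilon^{1/3}.$$
*Moreover, the least $n(\varepsilon)\ge2$ such that $\mathbb R^{n(\varepsilon)}$ contains an $\varepsilon$-pair of margin zero satisfies*
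$$\lim_{\varepsilon\downarrow0}\ \varepsilon\log n(\varepsilon)=\frac{\pi\lambda}2=1.041\ldots$$

**Proof.** We may assume that $\varepsilon$ is smaller than an absolute constant. Put $\Theta:=\varepsilon\log n/\lambda$ and $\gamma:=\varepsilon^{1/3}$.

The upper bound on $\operatorname{mar}(n,\varepsilon)$ is trivial for $n<n_0$. For $n\ge n_0$ it follows from Proposition 4.1, because $\varepsilon\log\log n\le C\sqrt{\varepsilon\Theta}$ gives $2\theta\ge\min\{\pi/2,\Theta\}-C\sqrt\varepsilon$.

For the lower bound we may assume $\Theta\le\pi/2$. Given an $\varepsilon$-pair, take $P$ from Lemma 4.1 and put $J:=2P-\mathrm{Id}$. Then $J$ is a $2\varepsilon(1+C\varepsilon)$-adjoint of itself, and $\|Jz\|=(1+O(\varepsilon))\|z\|$. Fix $\mu\in\mathcal M$. By Lemma 3.1,
$$\|J_N\|_\mu=1+O(\varepsilon)\quad\text{for all }N.\tag{4.3}$$
So the path $(J_N)_N$ stays near the unit sphere of $L^2(\mu;\mathbb R^n)$, and its length controls an angle.

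Let $p:=\lceil\gamma^{-2}\rceil$, $\ell:=p\log2$ and $N_k:=2^{kp}$. Let $K$ be the least integer with $N_K\ge n\gamma^{-4}$. Then $\varepsilon K\ell\le\varepsilon\log n+C\gamma$. By Lemma 3.2 and (4.3), the normalizations of $J_{N_k}$ and $J_{N_{k+1}}$ are at distance at most $(1+C\gamma)\varepsilon\ell/\lambda$. Since $\varepsilon\ell=O(\gamma)$, their angle obeys a bound of the same form. Summing over $k$, the angle between $J=J_1$ and $J_{N_K}$ is at most $\Theta+C\gamma$.

Lemma 3.3 applies to $J$ with $\Lambda=1+O(\gamma)$. After rescaling, it provides a linear $L$ with $\|L\|\le1$ and $\|J_{N_K}-L\|_\mu\le C\gamma$. Consequently $\langle L,J\rangle_\mu\ge\cos\Theta-C\gamma$.

As $\mu\in\mathcal M$ was arbitrary, the minimax theorem yields a single $L$ with $\|L\|\le1$ and
$$\langle Lx,Jx\rangle\ge\cos\Theta-C\gamma\quad\text{for all }x\in\mathbb S.$$
By Lemma 4.1(c), $Jx=x+O(\varepsilon)$ on $A\cap\mathbb S$ and $Jx=-x+O(\varepsilon)$ on $B\cap\mathbb S$. So $Q:=\frac12(L+L^*)$ shows that $\operatorname{mar}(A,B)\ge\cos\Theta-C\gamma$.

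This lower bound gives $\liminf\varepsilon\log n(\varepsilon)\ge\pi\lambda/2$. The case $\theta=\pi/4$ of Proposition 4.1 gives the matching upper limit. ■

Margins also control distances to subspaces. Let $(A,B)$ be an $\varepsilon$-pair of $\mathbb R^n\subset X$, let $E$ be a closed subspace of $X$, and put $\delta:=\delta(A,E)$. Then $d_E\le\delta$ on $A\cap\mathbb S$ and $\|\Pi_Eb\|\le\delta+\varepsilon$ on $B\cap\mathbb S$. The form $2\|\Pi_E\cdot\|^2-\|\cdot\|^2$ therefore shows that
$$\operatorname{mar}(A,B)\ge1-2\big(\delta(A,E)+\varepsilon\big)^2.\tag{4.4}$$

**Theorem 4.2** *Let $n\ge2$ and $\eta:=\varepsilon\big(\frac{\log n}{2\lambda}+C\sqrt{\log n}\big)$. For every $\varepsilon$-pair of $\mathbb R^n$ there is a subspace $E$ with $\delta(A,E)\le\eta+C\eta^2$. This bound is asymptotically attained when $n\to\infty$ and $\varepsilon\log n\to0$.*

**Proof.** We may assume that $\eta$ is small. Theorem 3.1 gives a linear $L$ close to $P$, and Lemma 4.1(a) gives $\|P-L^*\|\le\|P-L\|+C\varepsilon$. So we can take $L$ symmetric, with $\|P-L\|+C\varepsilon\le\eta+C\eta^2$.

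By Lemma 4.1(b), each eigenvalue $t$ of $L$ satisfies $|t(1-t)|\le C\eta$. Let $E$ be spanned by the eigenvectors whose eigenvalues are near $1$. For unit $a\in A$,
$$(1-C\eta)\,d_E(a)\le\|a-La\|\le\|P-L\|+C\varepsilon.$$
A unit vector $z\in E$ equals $Lz'$ with $\|z'\|\le1+C\eta$, so $d_A(z)\le(\|P-L\|+C\varepsilon)(1+C\eta)$. This proves the bound.

For the pair of Proposition 4.1, inequality (4.4) gives $\delta(A,E)\ge\sin\theta-\varepsilon$ for every $E$, which proves the last assertion. ■

## 5 Roundness and quadratic separation of prox-regular sets

The ball separation theorems of Vial [17], Ivanov [9] and [1] confront an $r$-prox-regular set with balls of radius at most $r$. In a ball of radius $R>r$, the set can surround a hole without being a round sphere. For closed smooth submanifolds contained in the ball, with $R<2r/\sqrt3$, the topological and smooth types were determined by Petrunin [14] and by Chodosh and Li [2]. We study the shape of a general prox-regular set in such a ball, with an estimate independent of the ambient dimension.

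**Theorem 5.1** *Let $S$ be an $r$-prox-regular set of $X$, let $\bar x\in X$ and $R>r$, and put $Z:=S\cap(\bar x+R\mathbb B)$ and $\varepsilon:=\sqrt{1-r^2/R^2}$. Assume that some continuous $f:Y\to Z$, where $Y$ is a compact polyhedron of dimension at most $k$, is not null-homotopic in $S$. Then there is a subspace $E$ with $1\le\dim E\le k+1$ such that:*

*(a) $\operatorname{haus}\big(Z,\ \bar x+R(E\cap\mathbb S)\big)\le CR\,\varepsilon\log(k+2)$;*

*(b) if $\varepsilon\log(k+2)\le c$, the functional $q:=\|\Pi_E(\cdot-\bar x)\|^2$ satisfies*
$$q\ge\tfrac34R^2\ \text{ on }Z\quad\text{and}\quad q\le\tfrac13R^2\ \text{ on }\operatorname{Exte}_r(S)\cap(\bar x+R\mathbb B).$$

**Proof.** Normalize $\bar x=0$ and $R=1$. We may assume that $\eta:=\varepsilon\log(k+2)$ is smaller than an absolute constant, since otherwise any line satisfies (a).

*Step 1: a linked pair.* As $S$ is a retract of $U:=U_r(S)$, the mapping $f$ is not null-homotopic in $U$. Each $x\in Z$ is at distance at least $2r$ from some $f(y)$, for otherwise all the segments $[x,f(y)]$ would lie in $U$. Hence $\|x\|\ge2r-1\ge1-2\varepsilon^2$ on $Z$. Put
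$$A:=\mathbb R_+Z,\qquad B:=\{b\in X:\langle b,x\rangle\le\varepsilon\|b\|\ \text{for all }x\in Z\}.$$
Clearly $Z\cap B=\emptyset$.

For $u\notin B$, the point $h(u):=\varepsilon u/\|u\|$ satisfies $\|h(u)-x\|^2<1-\varepsilon^2$ for some $x\in Z$. So $h$ maps $X\setminus B$ into $U$. Also $\|h(x)-x\|\le1-\varepsilon<r$ on $Z$, so $f$ and $h\circ f$ are homotopic in $U$. Therefore $f$ is not null-homotopic in $X\setminus B$. By Lemma 2.1, $(A,B)$ is a $2\varepsilon$-pair.

Let $P$ be given by Lemma 4.1. It satisfies (3.2) with $C\varepsilon$ in place of $\varepsilon$. With Lemma 4.1(b) and (c), this gives
$$\|Pz-Pz'\|\le2\|z-z'\|+C\varepsilon(\|z\|+\|z'\|),\qquad\|PPz-Pz\|\le C\varepsilon\|z\|.\tag{5.1}$$

*Step 2: the subspace.* Among the subspaces of dimension at most $k+2$ on which $\|Pz\|\ge\frac12\|z\|$, choose one, $V$, of largest dimension. Any line through a point of $Z$ qualifies, so $\dim V\ge1$. The restriction $P|_V$ has the $C\varepsilon$-adjoint $\Pi_VP$. Theorem 3.1, or homogeneity if $\dim V=1$, gives a linear $L:V\to X$ with $\|P|_V-L\|\le C\eta$. Then $\|Lv\|\ge\frac13\|v\|$, so $E:=L(V)$ has the same dimension as $V$. By (5.1) and Lemma 4.1(b),
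$$\|Pz-z\|\le C\eta\|z\|\quad\text{and}\quad d_A(z)\le C\eta\|z\|\quad\text{for all }z\in E.\tag{5.2}$$

Suppose that $\dim E=k+2$. By general position there is a piecewise linear $g_0:Y\to E\setminus\{0\}$ within $\frac12$ of $\Pi_Ef$. Then $g:=g_0/\|g_0\|$ satisfies $\langle g,f\rangle\ge-\frac12$, so each point $u$ of a segment $[f(y),g(y)]$ has norm at least $\frac13$. By (5.2), $\langle u,b\rangle\le C\eta\|b\|$ for all $b\in B$, whence $u\notin B$. Likewise $E\cap\mathbb S$ misses $B$. Thus $f$ is homotopic in $X\setminus B$ to $g$, and $g$ is null-homotopic in the $(k+1)$-sphere $E\cap\mathbb S$. This contradiction shows that $\dim E\le k+1$.

*Step 3: conclusion.* Let $v\in E^\perp$ be a unit vector. For $z\in E$ and $t\in\mathbb R$ with $\|z\|^2+t^2=1$, we have
$$P(z+tv)=z+tPv+O(\eta),\qquad\langle z,Pv\rangle=\langle Pz,v\rangle+O(\varepsilon)=O(\eta).$$
If $\|Pv\|\ge\frac34$, the subspace $E+\mathbb Rv$ would thus contradict the choice of $V$. Hence $\|Pv\|\le\frac34\|v\|$ on $E^\perp$.

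Write $x\in Z$ as $z+v$ with $z\in E$ and $v\in E^\perp$. Then $Pv=Px-Pz+O(\varepsilon)=v+O(\eta)$, so $\|v\|\le C\eta$. Together with (5.2) and $\|x\|\ge1-2\varepsilon^2$, this proves (a) and the first inequality of (b).

Finally, for $y\in\operatorname{Exte}_r(S)\cap\mathbb B$, assertion (a) gives
$$1-C\eta\le d_{E\cap\mathbb S}^2(y)\le2-2\|\Pi_Ey\|.$$
So $\|\Pi_Ey\|\le\frac12+C\eta$, which completes (b). ■

The logarithm cannot be removed, even for compact sets lying on the sphere.

**Theorem 5.2** *There is an absolute $k_0$ with the following property. Let $k\ge k_0$, $\dim X\ge2k+2$, $\varepsilon\in\,]0,1[$ and $r:=\sqrt{1-\varepsilon^2}$. There is a compact $r$-prox-regular set $S\subset\mathbb S$, receiving a mapping of the $k$-sphere which is not null-homotopic, such that:*

*(a) $\operatorname{haus}(S,E\cap\mathbb S)\ge c\min\{1,\varepsilon\log k\}$ for every nonzero closed subspace $E$;*

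*(b) if $\varepsilon\log k\ge C$, no polynomial $q$ of degree at most two satisfies $q(x)>q(y)$ for all $x\in S$ and $y\in\operatorname{Exte}_r(S)\cap\mathbb B$.*

**Proof.** Put $\varepsilon':=\varepsilon/12$ and $n:=2k+2$. Let $(A,B)$, $T$ and $\theta$ be given by Proposition 4.1 for $\varepsilon'$ in $\mathbb R^n\subset X$. Define
$$K:=2\operatorname{co}(A\cap\mathbb S),\qquad S:=K\cap\mathbb S.$$
The set $K$ is compact, convex and symmetric, and $|\langle x,b\rangle|\le2\varepsilon'\|b\|$ on $K\times B$.

*Prox-regularity.* Let $\nu\in\mathbb R^n$ be a unit normal to $K$ at $x\in S$. Write $\nu=a-b$ with $a\in A$ and $b\in B$, so that $\|b\|\le2$ by (4.1). Then
$$2\|a\|-4\varepsilon'\le\max_K\langle\nu,\cdot\rangle=\langle\nu,x\rangle\le\|a\|+4\varepsilon'.$$
Hence $0\le\langle\nu,x\rangle\le12\varepsilon'=\varepsilon$. In particular the normal cone of $K$ at $x$ meets $\mathbb Rx$ only at $0$. Under this condition, every proximal normal to the intersection $S$ is a sum of normals to the two sets [16, Theorem 6.42]. So it has the form $v=v_0+\beta x$ with $v_0$ normal to $K$ at $x$. We get $\|v\|\ge|\beta|r$ and, for $x'\in S$,
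$$\langle v,x'-x\rangle\le\beta\langle x,x'-x\rangle\le\tfrac{|\beta|}2\|x'-x\|^2.$$
This is (2.2) in $\mathbb R^n$. It passes to $X$ by projecting proximal normals onto $\mathbb R^n$.

*Homotopy.* Let $f_0:=T/\|T\|$ on the unit sphere of $\mathbb R^{k+1}$. Suppose that $f_t$ is a homotopy in $S$ from $f_0$ to a constant $x_0$, and extend each $f_t$ by positive homogeneity. The mappings $(x,y)\mapsto f_t(x)-iTy$ vanish only at $0$. For $t=0$ the degree is odd. For $t=1$ the open ray through $-x_0$ is omitted, so the degree is zero. This is a contradiction.

(a) The cones $\mathbb R_+S\supset A$ and $B$ form a $2\varepsilon'$-pair of margin at most $\cos2\theta$. By (4.4),
$$\operatorname{haus}(S,E\cap\mathbb S)\ge\delta(\mathbb R_+S,E)\ge\sin\theta-2\varepsilon',$$
which gives (a) when $k_0$ is large.

(b) Here $\theta=\pi/4$. The points $\pm e^{i\pi/4}e_j$ belong to $S$, and the points $\pm e^{i\pi/4}f_j$ belong to $B\cap\mathbb S\subset\operatorname{Exte}_r(S)$. A polynomial of degree at most two has the same mean over these two families. ■

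**Remark 5.1** In an infinite-dimensional Hilbert space, Theorem 5.2 applies for every $r<1$ with $k$ arbitrarily large. So no condition on the ratio $R/r>1$ alone ensures roundness or quadratic separation. The exact constants of Theorems 4.1 and 4.2 concern arbitrary $\varepsilon$-pairs. For prox-regular sets we have determined the order of the transition, but not its exact constant. ■
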